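# THE EXACT INCONSISTENCY OF ERROR CORRECTING OUTPUT CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error correcting output codes (ECOC) with hard binary decisions are inconsistent: optimal binary classifiers need not yield an optimal multiclass classifier. We show that, for the code of all half-size subsets of $n$ labels, one extra guess repairs the loss. If the binary classifiers have average *relative* error $\epsilon$, the two nearest codewords miss the label with probability at most the Bayes error of a single guess plus $O(\min\{\sqrt n\,\epsilon,\ \epsilon^{2/3}\})$. For large $n$, no subset code or decoder achieves a better order with any fixed number of guesses.

We also find the exact worst case for one guess. With optimal binary classifiers and random tie breaking, Bayes error $R$ implies error at most $\min\{2R/(1+R),\ R+1/6\}$ on the same code. This follows from a piecewise linear bound which, given enough labels, no subset code or decoder can improve at any $R$.

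## 1. Background

The ECOC reduction [7] turns a problem with labels $\{1,\dots,n\}$ into binary problems, one for each subset in a chosen family. Each binary classifier says whether the label belongs to its subset. The memberships of a label form its codeword, and the reduction predicts the label whose codeword is nearest to the answers. The classical guarantee concerns error rates.

**Theorem 1.1.** [9], [2] *(Error bound) If any two codewords differ in at least half their positions, the error rate of ECOC is at most four times the mean of the binary error rates.*

On noisy problems even the best binary classifiers err often, and this bound says little. One then wants a bound in terms of *relative error*, the excess over the smallest possible error rate. The PECOC paper [1] observes that ECOC cannot turn zero binary relative error into zero multiclass relative error; see also [12].

The known remedies ask for more than hard decisions on fixed subsets.

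(1) *Probabilities.* Decoding is consistent for suitable codes when the binary learners return exact probabilities [10], [11]. Ramaswamy et al. [16] give conditions on codes and surrogate losses for consistency.

(2) *Importance weights.* PECOC estimates each subset probability with the Probing reduction [13], and obtains relative error $O(\sqrt\epsilon)$ [1], [12].

(3) *Sequential training.* Error-correcting tournaments [5] obtain $O(\epsilon)$ by training later classifiers on the outputs of earlier ones.

We ask how much is lost if none of these is used. We know of no earlier bound for this case that remains informative when the Bayes error is large.

Throughout, the *complete code* consists of all subsets of size $n/2$, where $n\ge4$ is even. An odd number of labels can be padded with a label that never occurs. We write $\epsilon$ for the average binary relative error, $P(x)=\max_l\Pr(y=l\mid x)$, and $\alpha=\mathbf E\,P(x)$ for the Bayes accuracy.

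**Theorem 1.2.** *(Two guess efficiency) For the complete code, every distribution $D$ and all binary classifiers, the label is one of the two nearest codewords with probability at least*
$$\alpha-\min\{16\sqrt n\,\epsilon,\ (48\epsilon)^{2/3}\}.$$
*Ties may be broken arbitrarily. If $P(x)\ge P_0$ for all $x$, this probability is also at least $\alpha-68\epsilon/\sqrt{P_0}$.*

The comparison is between two guesses and the best *single* guess. The theorem therefore does not replace the one-guess guarantees above, and the two guesses need not include the most probable label. What it shows is that unmodified ECOC training has a relative error transform, with an exponent better than the square root. Section 4 shows that PECOC keeps its square root even when it is given extra guesses.

For one guess, let $h$ be the piecewise linear function on $[0,1]$ with $h(0)=0$ and
$$h(1/t)=\frac1{2t-1},\qquad t=1,2,3,\dots$$
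Its nodes lie on the convex curve $\alpha/(2-\alpha)$. Hence $h$ is convex and $\alpha/(2-\alpha)\le h(\alpha)\le\alpha$. Its largest slope is $4/3$. The largest value of $\alpha-h(\alpha)$ is $1/6$, attained at $\alpha=1/2$.

**Theorem 1.3.** *(One guess efficiency) For the complete code and every $D$, if $\epsilon=0$ then ECOC with uniformly random tie breaking has accuracy at least $h(\alpha)$. For arbitrary $\epsilon$, Algorithm 3 with tolerance $\theta>0$ has accuracy at least*
$$h(\alpha)-8\epsilon/\theta-768\,\theta^2,$$
*and the last term can be omitted if $\theta\le1/(8\sqrt n)$.*

The choices $\theta=\epsilon^{1/3}/6$ and $\theta=1/(8\sqrt n)$ lose at most $70\epsilon^{2/3}$ and $64\sqrt n\,\epsilon$ respectively. When $\epsilon=0$ and the Bayes error is $R=1-\alpha$, the error rate of ECOC is at most
$$\min\Big\{\frac{2R}{1+R},\ R+\frac16\Big\}.$$
This is an analogue of the Cover–Hart inequality for nearest neighbors [6]. In particular, ECOC keeps at least half the Bayes accuracy at every noise level.

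Both theorems are tight. A *decoder* below is any randomized rule that sees $x$ only through the binary predictions.

**Theorem 1.4.** *(Optimality) Fix any family of subsets of $\{1,\dots,n\}$.*

*(a) If $0<\alpha\le1$ and $n\ge2/\alpha+1$, there are a distribution with Bayes accuracy $\alpha$ and optimal binary classifiers for which every one-guess decoder has accuracy at most $h(\alpha)$.*

*(b) If $n\ge4L$ and $0<\epsilon\le1/2$, there are a distribution and binary classifiers of relative error at most $\epsilon$ for which every decoder making $L$ guesses falls short of the Bayes accuracy by at least*
$$\tfrac18\min\{\sqrt n\,\epsilon/L,\ (\epsilon^2/L)^{1/3}\}.$$

### 1.1. Structure.

(1) Section 2 defines the reduction and its two decoders.

(2) Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.4.

(3) Section 5 proves Theorem 1.3.

(4) Sections 6 and 7 extend the upper bounds to margins and to short random codes.

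## 2. The ECOC Reduction

No assumption is made about the distribution $D$ on $X\times\{1,\dots,n\}$. We identify a subset with a *column* $a\in\{-1,1\}^n$, where $a_l=1$ when $l$ belongs to it. A code $C$ is a list of columns. The complete code consists of the *balanced* columns, those with $\sum_la_l=0$.

**Algorithm 1** ECOC_train(multiclass dataset $S$, code $C$, binary learner)

(1) For each column $a\in C$, learn $b_a:X\to\{-1,1\}$ from $\{(x,a_y):(x,y)\in S\}$.

(2) Return $\{b_a\}$.

**Algorithm 2** Two_guess_predict(classifiers $\{b_a\}$, feature $x$)

(1) For each label $l$, let $z_l$ be the average of $b_a(x)a_l$ over $a\in C$.

(2) Return two labels with the largest scores $z_l$.

**Algorithm 3** One_guess_predict(classifiers $\{b_a\}$, feature $x$, tolerance $\theta$)

(1) Compute $z$ as in Algorithm 2, and draw $\tau$ uniformly from $[0,\theta]$.

(2) Return a uniformly random label $l$ among those with $z_l\ge\max_jz_j-\tau$.

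The normalized Hamming distance from the predictions to codeword $l$ is $(1-z_l)/2$. Algorithm 2 thus returns the two nearest codewords, and Algorithm 3 with $\theta=0$ is ordinary ECOC with random tie breaking.

An optimal binary classifier takes a majority vote in which each label is weighted by its conditional probability. The scores $z_l$ are then the analogue, for balanced coalitions, of the Banzhaf indices of voting theory, also known as Chow parameters.

## 3. Proof of the Main Theorem

Fix $x$. Let $p$ be the vector of conditional label probabilities, and let $P=\max_lp_l$. For a uniformly random balanced column $a$, define
$$H(q)=\mathbf E\,|\langle a,q\rangle|.$$
This function is unchanged when the coordinates of $q$ are permuted.

Classifier $b_a$ errs at $x$ with probability $(1-b_a(x)\langle a,p\rangle)/2$. The average relative error at $x$ is therefore
$$\epsilon_x=\tfrac12\mathbf E\big[\,|\langle a,p\rangle|-b_a(x)\langle a,p\rangle\big]=\tfrac12\big(H(p)-\langle z,p\rangle\big),\tag{1}$$
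and $\epsilon=\mathbf E_x\epsilon_x$. Since $\langle z,q\rangle\le H(q)$, we have
$$H(p)-H(q)+\langle z,q-p\rangle\le2\epsilon_x\quad\text{for every probability vector }q.\tag{2}$$
This is the only property of the classifiers that we use.

The idea is to move mass from probable labels toward the two guesses, and to show that $H$ decreases. For this, the votes of the remaining labels must nearly cancel reasonably often. Estimates of that kind are known from work on halfspaces [8], [15]. We prove the version we need, using Khintchine's inequality as in [8]. In its sharp form [17], that inequality says $\mathbf E|\sum_iv_i\xi_i|\ge\|v\|_2/\sqrt2$ for independent uniform signs $\xi_i$.

**Lemma 3.1.** *(Near cancellation) Let $r>0$ and $N\ge0$. Suppose $w_1,\dots,w_{2N}\in[0,r]$ have sum at most $1-r$. Let $Z=\sum_la_lw_l$, with uniformly random balanced signs. Then*
$$\Pr(|Z|\le r)\ge\max\Big\{\frac1{\sqrt{2N+2}},\ \frac{\sqrt r}2\Big\}.$$

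*Proof.* First consider $Y=\sum_{i=1}^Jv_i\xi_i$, with independent signs and $v_i\in[0,r]$. Put $v_0=r$, $Y'=r\xi_0+Y$ and $c_i=\mathbf E[\xi_i\operatorname{sgn}Y']$, where $\operatorname{sgn}0=0$. Then
$$c_0=\tfrac12\mathbf E[\operatorname{sgn}(Y+r)-\operatorname{sgn}(Y-r)]\le\Pr(|Y|\le r).$$
For $i\ge1$, writing $Y_i=Y-v_i\xi_i$,
$$c_0-c_i=\tfrac12\mathbf E[\operatorname{sgn}(Y_i+r-v_i)-\operatorname{sgn}(Y_i-r+v_i)]\ge0.$$
With $v=(v_0,\dots,v_J)$, it follows that
$$\|v\|_2/\sqrt2\le\mathbf E|Y'|=\sum_{i=0}^Jv_ic_i\le c_0\sqrt{J+1}\,\|v\|_2 .$$
Hence
$$\Pr(|Y|\le r)\ge1/\sqrt{2J+2}.\tag{3}$$

Balanced signs can be generated by choosing a uniformly random perfect matching, then choosing independently which member of each pair is positive. Given the matching, $Z$ is a sum of $N$ independent signs with coefficients $|w_l-w_{l'}|\le r$. These coefficients total at most $1-r$. The first bound now follows from (3).

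For the second bound, suppose two coefficients $v,v'$ are at most $r/2$. Condition on the product of their signs. The two terms become one term with an independent uniform sign and coefficient $|v\pm v'|\le r$, and the total of the coefficients does not increase. Repeat until at most one coefficient is at most $r/2$. The number $J$ of remaining terms satisfies $J-1\le2(1-r)/r$, so $2J+2\le4/r$. Apply (3) conditionally. ∎

The next lemma compares $p$ with a more symmetric vector, a familiar step in the analysis of surrogate losses [18].

**Lemma 3.2.** *(Exchange) Let $A,B$ be disjoint label sets with $|A|=|B|\in\{1,2\}$. Let $\pi$ exchange each member of $A$ with a partner in $B$ and fix the other labels. Suppose that $\theta\ge0$ and*
$$p_l\ge p_{\pi(l)},\qquad z_l\le z_{\pi(l)}+\theta\qquad(l\in A).$$
*Put $g=p(A)-p(B)$. Let $Z=\sum_{l\notin A\cup B}a_lp_l$, with uniformly random balanced signs on these labels. For $0<\Delta\le g$,*
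$$2\epsilon_x\ge c\int_{g-\Delta}^g\Pr(|Z|\le r)\,dr-\frac{\theta\Delta}2,$$
*where $c=1/2$ if $|A|=1$ and $c=1/8$ if $|A|=2$.*

*Proof.* Let $\lambda=\Delta/(2g)\le1/2$ and $q=(1-\lambda)p+\lambda\,\pi p$. This moves a total mass of $\Delta/2$ from members of $A$ to their partners. Thus
$$\|q-p\|_1=\Delta,\qquad\langle z,q-p\rangle\ge-\theta\Delta/2.$$

Set $U=\langle a,p+\pi p\rangle/2$ and $V=\langle a,p-\pi p\rangle/2$. Permuting $a$ by $\pi$ preserves its distribution, fixes $U$ and negates $V$. Since $(|U+V|+|U-V|)/2=\max(|U|,|V|)$,
$$H(p)-H(q)=\mathbf E\big[\max(|U|,|V|)-\max(|U|,(1-2\lambda)|V|)\big].$$
The expression in brackets is nonnegative.

Consider the event that $a$ has one sign on all of $A$ and the opposite sign on all of $B$. In the two cases, its probability is
$$\frac n{2(n-1)}\ge\frac12\qquad\text{or}\qquad\frac{n(n-2)}{8(n-1)(n-3)}\ge\frac18.$$
Given this event, $|V|=g$ and $U$ is distributed as $Z$. The bracket then equals $\int_{g-\Delta}^gI(|U|\le r)\,dr$. Substituting in (2) finishes the proof. ∎

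Lemma 3.1 applies only when $r$ is at least the largest remaining probability. With one guess, $g$ may be smaller than this. With two guesses we can always arrange that it is larger.

**Lemma 3.3.** *(Two labels) Let $j\ne j'$ and $\theta\ge0$. Suppose $z_l\le\min(z_j,z_{j'})+\theta$ for every other label $l$. If $\Delta=P-p_j-p_{j'}>0$, then*
$$2\epsilon_x\ge\Delta\Big(\frac\kappa8-\frac\theta2\Big),\qquad\kappa=\max\Big\{\frac1{\sqrt n},\ \frac13\sqrt{\frac{P+\Delta}2}\Big\}.\tag{4}$$

*Proof.* Assume $p_j\ge p_{j'}$. Let $i$ be a most probable label. Since $\Delta>0$, it is neither $j$ nor $j'$. Let $i'$ be a most probable label outside $\{i,j,j'\}$.

If $p_{i'}\le p_j$, take $A=\{i\}$ and $B=\{j'\}$. Then $g=p_j+\Delta$, and every label outside $A\cup B$ has probability at most $p_j$.

If $p_{i'}>p_j$, take $A=\{i,i'\}$ and $B=\{j,j'\}$. Then $g=p_{i'}+\Delta$, and every label outside $A\cup B$ has probability at most $p_{i'}$.

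In both cases Lemma 3.2 applies, and $g\ge p_j+\Delta\ge(P+\Delta)/2$. There are at most $n-2$ remaining labels. Each has probability at most $g-\Delta$, and their total is at most $1-g$. So Lemma 3.1 gives
$$\Pr(|Z|\le r)\ge\max\{1/\sqrt n,\ \sqrt r/2\}\qquad(g-\Delta<r\le g).$$
The average of $\sqrt r/2$ over this interval is at least its average over $[0,g]$, which is $\sqrt g/3$. The integral in Lemma 3.2 is therefore at least $\Delta\kappa$. ∎

*Proof of Theorem 1.2.* The output of Algorithm 2 satisfies the hypothesis of Lemma 3.3 with $\theta=0$. Whenever $\Delta>0$, we get $\Delta\le16\epsilon_x/\kappa$. As $(P+\Delta)/2\ge\max(\Delta,P/2)$,
$$P-p_j-p_{j'}\le\min\big\{16\sqrt n\,\epsilon_x,\ (48\epsilon_x)^{2/3},\ 68\epsilon_x/\sqrt P\big\}.$$
This also holds when $\Delta\le0$. Average over $x$, using Jensen's inequality for the middle term. ∎

## 4. Lower Bounds

Both constructions give extra probability to one label and hide its identity from the decoder.

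*Proof of Theorem 1.4(a).* For an integer $t\ge1$, let $K=\{1,\dots,2t-1\}$. Define $D_t$ by taking the feature $i$ uniform in $K$, with conditional probabilities
$$p=\frac{1_K+e_i}{2t}.$$
Here $1_K$ is the indicator vector of $K$ and $e_i$ is a coordinate vector. The Bayes accuracy is $1/t$.

For every column $a$, the integer $\langle a,1_K\rangle$ is odd. Adding $a_i$ cannot reverse its sign, so $b_a=\operatorname{sgn}\langle a,1_K\rangle$ is optimal. These predictions do not depend on $i$, and the label is uniform on $K$. Every decoder therefore has accuracy at most $1/(2t-1)$.

For general $\alpha$, put $t=\lfloor1/\alpha\rfloor$. Mix $D_t$ and $D_{t+1}$, on disjoint feature sets, so that the Bayes accuracy is $\alpha$. The accuracy of a decoder is at most the same mixture of $1/(2t-1)$ and $1/(2t+1)$, which is $h(\alpha)$. ∎

The distribution $D_2$ is the usual three-label example of inconsistency, with gap $1/6$; see [4]. Theorem 1.3 says that, for the complete code, more labels never make this gap larger.

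We prove part (b) for a wider class of reductions. Allow any columns $a\in[-1,1]^n$ fixed in advance, where label $y$ becomes the binary label $\operatorname{sgn}a_y$ with importance $|a_y|$. Relative error is measured by the middle expression in (1), without dividing by the mean importance.

*Proof of Theorem 1.4(b).* Put
$$N_0=(4L^2/\epsilon)^{2/3},\qquad N=\min(n,\lfloor N_0\rfloor),\qquad w=2L,\qquad\Lambda=N/2+w.$$
Then $N\ge4L$ and $\Lambda\le N$. Only the first $N$ labels will occur, so restrict the columns to them.

Let $u$ be uniform in $[0,1]^N$, and let $i$ be independently uniform in $\{1,\dots,N\}$. Expectations below refer to this product measure. Define a distribution with feature $(u,i)$ by giving $(u,i,y)$ the density $(u_y+wI(y=i))/\Lambda$ with respect to it. The Bayes accuracy is $(w+1/2)/\Lambda$.

Let $b_a$ be the sign of $\langle a,u\rangle$, with ties sent to $+1$. The decoder's list is a randomized function of $u$ alone, so its accuracy is at most $(L+wL/N)/\Lambda$. It falls short by at least $L/(2\Lambda)$.

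Ball [3] proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. For $a\ne0$, the density of $\langle a,u\rangle$ is thus at most $\sqrt2/\|a\|_2$. The prediction $b_a$ is suboptimal only if adding $wa_i$ reverses the sign of $\langle a,u\rangle$. Its relative error is at most
$$\frac1\Lambda\,\mathbf E_i\int_0^{w|a_i|}(w|a_i|-s)\frac{\sqrt2}{\|a\|_2}\,ds=\frac{w^2\|a\|_2}{\sqrt2\,N\Lambda}\le\frac{4L^2}{\sqrt N\,\Lambda}=:\epsilon_0.$$
A zero column has no relative error.

Since $\Lambda\le N\le N_0$, we have $\epsilon\le\epsilon_0$. Use this distribution with probability $\epsilon/\epsilon_0$. Otherwise use a new feature with a deterministic label and correct binary predictions, where no decoder can exceed the Bayes accuracy. Each relative error is now at most $\epsilon$, and the shortfall is at least
$$\frac\epsilon{\epsilon_0}\cdot\frac L{2\Lambda}=\frac{\epsilon\sqrt N}{8L}.$$
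Either $N=n$, or $N\ge N_0/2$ and so $\sqrt N\ge(L^2/\epsilon)^{1/3}$. ∎

The exponent $2/3$ is also optimal in Theorem 1.3. Take the unmixed distribution with $w=4$ and any $N\ge8$. One guess has accuracy at most $1.5/\Lambda$, while $h(\alpha)\ge\alpha/2=2.25/\Lambda$. The difference is at least $3/(4N)$, and the binary relative error is at most $32N^{-3/2}$.

PECOC does not reach this exponent. Its columns are $a_l=I(l\in s)-t$, where $s$ is a half-size subset and $t$ is uniform in $[0,1]$. Let $p_l=(1-\Delta)/n+\Delta I(l=i)$ with $i$ uniform, and predict $+1$ exactly when $t<1/2$. Each subset has probability $1/2\pm\Delta/2$, so $\epsilon=\Delta^2/8$. The predictions carry no information, and $L$ guesses fall short by at least $\sqrt{8\epsilon}-L/n$.

## 5. The Exact Inconsistency of ECOC

We now prove Theorem 1.3. Fix $x$ and $\theta>0$. Number the labels so that $P=p_1\ge p_2\ge\dots\ge p_n$, and put $S_k=p_1+\dots+p_k$.

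**Step 1: sorting the scores.** Let $z^*$ be the decreasing rearrangement of $z$. Let $T(u)=\{l:z_l\ge u\}$ and $k(u)=|T(u)|$. Applying (2) to a permutation of $p$ gives
$$\int_{\mathbb R}\big(S_{k(u)}-p(T(u))\big)\,du=\langle z^*,p\rangle-\langle z,p\rangle\le2\epsilon_x.$$
The integrand is nonnegative. Algorithm 3 draws $u$ uniformly from an interval of length $\theta$, and is then correct with probability $p(T(u))/k(u)$. Its accuracy at $x$ is therefore at least
$$\mathbf E_u\big[S_{k(u)}/k(u)\big]-2\epsilon_x/\theta.\tag{5}$$

Inequality (2) also holds for $z^*$, because $H$ is symmetric and $\langle z^*,p\rangle\ge\langle z,p\rangle$. We may thus apply the lemmas of Section 3 to $z^*$.

Fix a value $k=k(u)$ that can occur, so that $z^*_1-z^*_k\le\theta$. Define
$$\delta=4\epsilon_x/\theta+576\,\theta^2,$$
omitting the second term if $\theta\le1/(8\sqrt n)$. We will show that
$$S_k/k\ge h(P)-\tfrac43\delta.\tag{6}$$
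This is trivial if $P\le\frac43\delta$. Assume otherwise, and put $Q=P-\delta>\delta/3$. As $h$ is $\frac43$-Lipschitz, it suffices to show $S_k/k\ge h(Q)$.

**Step 2: nearly tied labels are probable.** Suppose $\Delta>0$ satisfies the inequality in (4) with some $\kappa\ge\max\{1/\sqrt n,\sqrt\Delta/3\}$. Then $\Delta\le\delta$. Indeed, if $\kappa\ge8\theta$ then $\Delta\le4\epsilon_x/\theta$. Otherwise $\theta>1/(8\sqrt n)$ and $\Delta<576\theta^2$.

For $k\ge3$, Lemma 3.3 applied to the labels $k-1$ and $k$ now gives
$$p_{k-1}+p_k\ge Q.\tag{7}$$

For $k=2$, suppose $\Delta=p_1-p_2-p_3>0$. Apply Lemma 3.2 with $A=\{1\}$ and $B=\{2\}$. The remaining probabilities are at most $p_3=g-\Delta$. As in Lemma 3.3, we obtain the inequality in (4) with $\kappa=\max\{1/\sqrt n,\sqrt g/3\}$, and $g\ge\Delta$. So for $k=2$ we always have
$$p_2+p_3\ge Q.\tag{8}$$

In either case the average of $p_2,\dots,p_k$ is at least $Q/2$. Including the trivial case $k=1$, we conclude that
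$$S_k\ge(k+1)Q/2.\tag{9}$$

Choose $t$ so that $k\in\{2t-2,2t-1\}$. By (9), $S_k/k\ge tQ/(2t-1)$. By convexity, $h(Q)\le tQ/(2t-1)$ whenever $Q\le1/t$. It remains to prove that $tQ\le1$.

**Step 3: parity.** For odd $k$, (9) gives $tQ\le S_k\le1$. For $k=2$, (8) gives $2Q\le p_1+p_2+p_3\le1$.

Let $k=2t-2\ge4$, and suppose that $tQ>1$. We use Lemma 3.2 with $A=\{1\}$ and $B=\{k\}$, so $g=P-p_k$. Let $F$ be the event that the signs of labels $2,\dots,k-1$ in $Z$ sum to zero. On $F$ we can subtract $p_{k-1}$ from each of their probabilities without changing $Z$. Hence
$$|Z|\le\sum_{l=2}^{k-1}(p_l-p_{k-1})+\sum_{l>k}p_l=1-P-p_k-(k-2)p_{k-1}=:M.$$
Put $\Delta=g-M\le g$. By (7) we have $p_{k-1}\ge Q/2$, so
$$\Delta=2P-1+(k-2)p_{k-1}\ge tQ-1+2\delta>2\delta.\tag{10}$$

The numbers $\beta_s=\binom{2s}s4^{-s}$ decrease, and $\beta_s\ge1/(2\sqrt s)$ for $s\ge1$. With $s=(k-2)/2$ and $N=(n-2)/2$,
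$$\Pr(F)=\frac{\beta_s\beta_{N-s}}{\beta_N}\ge\frac1{\sqrt{2k}}\ge2\theta.$$
The last inequality is immediate if $\theta\le1/(8\sqrt n)$. Otherwise $Q>192\theta^2$, and (9) gives $k<1/(96\theta^2)$.

Lemma 3.2 now yields $2\epsilon_x\ge\Delta\theta-\Delta\theta/2$. Thus $\Delta\le4\epsilon_x/\theta\le\delta$, contradicting (10). This proves (6).

**Step 4: averaging.** By (5) and (6), the accuracy at $x$ is at least $h(P)-8\epsilon_x/\theta-768\theta^2$, without the last term if $\theta\le1/(8\sqrt n)$. Average over $x$ and use the convexity of $h$.

If $\epsilon=0$, then $\epsilon_x=0$ almost surely. For each $x$, Algorithm 3 with sufficiently small $\theta>0$ coincides with random tie breaking. That rule therefore has accuracy at least $h(P(x))$ at $x$, and at least $h(\alpha)$ overall. ∎

The proof also gives a condition for ordinary ECOC to be correct. If $\epsilon_x=0$ and $p_1>p_2+p_3$, then (7) and (8) force $k=1$, and by Step 1 the nearest codeword is the Bayes label. So the best label only has to outweigh the next two together. The distributions $D_t$ with $t\ge2$ show that equality is not enough.

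## 6. MarginECOC

MarginECOC [2], [1] decodes real-valued margins by $l_1$ distance. Clip each margin to $[-1,1]$, which cannot increase its hinge loss. The normalized $l_1$ distance to codeword $l$ is then $1-z_l$.

At $x$, the hinge loss of a clipped margin is $1-b_a(x)\langle a,p\rangle$, and the smallest possible hinge loss is $1-|\langle a,p\rangle|$. So (1) is half the average excess hinge loss at $x$. Inequality (2) needed only $|b_a|\le1$.

Theorems 1.2 and 1.3 therefore hold for clipped MarginECOC, with $\epsilon$ equal to half the average excess hinge loss over the best measurable predictors.

## 7. Practical Variants

The complete code is exponentially long. Let $C$ instead consist of $m$ independent uniform balanced columns, and let $H_C(q)$ be the average of $|\langle a,q\rangle|$ over $C$. Then (2) holds with $H_C$ in place of $H$, where $\epsilon_x$ is now averaged over $C$. The events in (1) and (2) below depend only on the code, so their guarantees hold simultaneously for all distributions and classifiers.

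(1) **Logarithmic length.** *With probability at least $1-\rho$, the bounds for Algorithms 2 and 3 in Theorems 1.2 and 1.3 hold with $\epsilon+\eta$ in place of $\epsilon$, where*
$$\eta=4\sqrt{\frac{2\ln(2n)}m}+\sqrt{\frac{\ln(1/\rho)}{2m}}.$$

To see this, let $a^{(1)},\dots,a^{(m)}$ be the columns. Symmetrization and the contraction inequality [14] each cost a factor of two. They bound the expected supremum of $|H_C-H|$ over probability vectors by
$$4\,\mathbf E\Big\|\frac1m\sum_{i=1}^m\xi_ia^{(i)}\Big\|_\infty\le4\sqrt{\frac{2\ln(2n)}m}.$$
Changing one column changes the supremum by at most $1/m$. By the bounded differences inequality, it is at most $\eta$ with probability at least $1-\rho$. On this event (2) holds for $H$ with $\epsilon_x+\eta$, as required.

Thus $O(\zeta^{-3}\log(n/\rho))$ columns add at most $\zeta$ to either $\epsilon^{2/3}$ bound, with $\theta$ tuned to $\epsilon+\eta$.

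(2) **Quadratic length, with no additive loss.** *There is an absolute constant $C_0$ such that, if $m\ge C_0n^2$, then with probability at least $1-e^{-n}$ Theorem 1.2 holds with $2\epsilon$ in place of $\epsilon$.*

For a class of sets of VC dimension $d$, all empirical frequencies are within $O(\sqrt{(d+\ln(1/\rho))/m})$ of their probabilities, with probability at least $1-\rho$ [19]. Intersections of two halfspaces in $\mathbb R^n$ have VC dimension $O(n)$. Hence, for all $q$ and $l$, the average of $a_l\operatorname{sgn}\langle a,q\rangle$ over $C$ is within $\gamma=1/(16\sqrt n)$ of its expectation. Integrating along the segment from $q$ to $p$ gives
$$|(H_C-H)(p)-(H_C-H)(q)|\le\gamma\|p-q\|_1.$$
The vector $q$ in Lemma 3.2 has $\|p-q\|_1=\Delta$. With $\theta=0$, inequality (4) becomes $2\epsilon_x\ge\Delta(\kappa/8-\gamma)\ge\Delta\kappa/16$, which proves the claim.

(3) **Hadamard codes.** These are the natural derandomization of PECOC [1], but they fail here. *If $n\ge4$ is a power of $4$, the Sylvester–Hadamard code can require more than $\sqrt n/2$ guesses to match the Bayes accuracy, even with optimal binary classifiers.*

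Index the labels by pairs $(u,v)\in\mathrm{GF}(2)^d\times\mathrm{GF}(2)^d$, where $n=4^d$, and let $K=\{(u,v):u\cdot v=0\}$. The vector $(-1)^{u\cdot v}$ has inner product $\pm\sqrt n$ with every character. So $|K|=(n+\sqrt n)/2$, and $\langle a,1_K\rangle=\pm\sqrt n/2$ for each nonconstant column.

Take $i$ uniform in $K$ and $p$ proportional to $1_K+(\sqrt n/2)e_i$. The predictions $\operatorname{sgn}\langle a,1_K\rangle$ are optimal and do not depend on $i$. The Bayes accuracy is $1/\sqrt n$, while $L$ guesses have accuracy at most $L/|K|$.

## 8. Conclusion

With optimal binary classifiers and the complete code, the worst-case accuracy of ECOC is exactly $h(\alpha)$, given enough labels. A second guess restores the Bayes accuracy of a single guess, with the optimal relative error transform up to constants. A random code of length $O(n^2)$ keeps the two-guess guarantee. We do not know the shortest length that does.
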